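\documentclass[letterpaper,10pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{url}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{One Ticket per Basket Stabilizes\\ Chinese Auctions with Identical Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Chinese auction, players spread raffle tickets over several baskets, and each item is awarded by a draw from its basket. With divisible tickets, the auctioneer can guarantee a pure Nash equilibrium by adding a ticket of his own to every basket. We prove that he can also do so when the tickets are indivisible. If the players' tickets are identical, then a suitably weighted ticket in each basket, no heavier than an ordinary one, yields an exact pure Nash equilibrium. This holds for any number of players and items, any valuations, and any budgets. The bound is tight, and fractional weights are necessary. Without the auctioneer, deciding whether a pure equilibrium exists is NP-complete. When the players' tickets have arbitrary weights, the weight needed per basket is, in the worst case, within constant factors of the largest budget. The one-ticket theorem extends to convex ticket costs and to player-specific decreasing returns with concave revenue, and so it covers multimarket Cournot oligopolies with integer quantities. For smooth returns with negative derivative, concave revenue is also necessary for a bound that is independent of the ticket size. The existence proofs use fixed points and do not give efficient algorithms.
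\end{abstract}

\section{Introduction}

A Chinese auction consists of several raffles that compete for the same tickets. Every item has a basket, every player decides how to spread his tickets over the baskets, and the chance of winning an item is the player's share of its basket. The game is a Tullock contest \cite{Tullock80} with many prizes, and is also known as the lottery Blotto game.

Br\^{a}nzei, Forero, Larson, and Miltersen \cite{BFLM12} study its pure Nash equilibria. For continuous budgets they show that an equilibrium exists when the valuations are positive, and that for arbitrary valuations the auctioneer can restore existence by putting a ticket of his own in each basket. (An outside bid plays a similar role in strategic market games \cite{DS78}.) They also point out that real auctions use indivisible tickets. For that model they prove existence in several cases where every player has a single ticket, and show that it fails with two identical items and budgets of three tickets and one. This leaves the question of whether the auctioneer can stabilize the discrete auction, and how much he has to intervene.

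The discrete question is of a different nature from the continuous one, where the auctioneer only has to remove a discontinuity at the empty basket. The standard existence theorems for games of this kind rest on monotone best responses. Milchtaich \cite{Milchtaich96} treats players who place one unit each. Tran-Thanh et al.\ \cite{TPCRJ11} treat players who split several units among resources with convex costs. Harks, Klimm, and Peis \cite{HKP18} generalize both results to player-specific costs and polymatroid constraints, under a regularity condition which requires that an additional unit never becomes more attractive when the opponents add to the same resource. Chinese auctions violate this condition. A player who holds a clear majority of a basket values an additional ticket \emph{more} when a rival enters. He follows the small players, and they run away from him.

Other work relaxes the solution concept. Liu, Oudjane, and Wan \cite{LOW20} and Siialov, Suzdaltsev, and Zhukov \cite{SSZ26} obtain approximate pure equilibria in related games with many players. The closest result to ours is by Bichler, Ghosh, and Sahitaj \cite{BGS26}, who study a \emph{single} Tullock contest with integer efforts and convex costs. They compute a mixed equilibrium in which at most two players randomize. Their method parametrizes the efforts by a candidate total, as in the share function approach \cite{CH05}, and isolates one player who may obstruct a pure equilibrium. Our analysis of a basket starts from the same parametrization. In an auction, however, the budgets couple the baskets, each basket may have its own obstructing player, and a repair in one basket moves tickets in the others.

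We prove that when the players' tickets are identical, the auctioneer can always create an exact pure Nash equilibrium by placing weight at most \emph{one ticket} in each basket. The weights depend on the instance, but the bound does not. In the resulting equilibrium, an item that attracts $X$ tickets is withheld with probability at most $1/(X+1)$. The bound is tight, no bounded number of whole tickets would do, and without the auctioneer it is NP-complete to decide whether a pure equilibrium exists.

We also determine how far the result extends. If the tickets have different weights, even two arbitrarily close ones, it fails: the worst-case weight needed per basket is then $\Theta(W)$, where $W$ is the largest budget. With identical tickets, it extends to convex ticket costs and to all decreasing returns with concave revenue, the condition that Murphy, Sherali, and Soyster \cite{MSS82} use for continuous Cournot markets. For smooth returns with negative derivative, and arbitrary ticket sizes, this condition is necessary.

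The idea of rounding a fixed point, and absorbing the error in a small change of the instance, is familiar from market design \cite{Budish11,NV18}. There an agent's preferences are unaffected by the rounding. Here the rounding changes the odds in every basket, and a majority holder may tolerate almost no change in the weight that he faces. We use the auctioneer's ticket to hold this weight exactly fixed, and show that the resulting error in the total is one that all the other players tolerate.

\section{The Model}

There are players $N=\{1,\ldots,n\}$ and items $M=\{1,\ldots,m\}$, and player $i$ values item $j$ at $v_{i,j}\ge 0$. Player $i$ owns finitely many indivisible tickets of total weight $w_i>0$ and places all of them. We write $x_{i,j}$ for the weight that he places in basket $j$, $S_i$ for the finite set of possible vectors $x_i$, and $X_j=\sum_i x_{i,j}$. We consider two kinds of tickets:
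\begin{itemize}
\item \textit{Identical tickets}: Every ticket has weight $1$, so $S_i=\{s\in\Z_{\ge0}^m : \sum_j s_j=w_i\}$. The budgets may differ.
\item \textit{Weighted tickets}: The tickets have arbitrary positive weights. This is the general discrete model of \cite{BFLM12}.
\end{itemize}
Before the players move, the auctioneer publicly places a ticket of weight $\Delta_j\ge0$ in each basket $j$. He keeps the item if that ticket is drawn.

\begin{definition}
The utility of player $i$ is
\begin{equation}\label{eq:auction}
u_i(x;\Delta)=\sum_{j=1}^m \frac{x_{i,j}}{X_j+\Delta_j}\,v_{i,j},
\end{equation}
where a term with $x_{i,j}=0$ is zero. The vector $\Delta$ is \emph{stabilizing} if there is a pure Nash equilibrium, that is, a profile $x$ with $u_i(s,x_{-i};\Delta)\le u_i(x;\Delta)$ for all $i\in N$ and $s\in S_i$.
\end{definition}

A weight $\Delta_j\in(0,1)$ can be implemented with an ordinary ticket. When it is drawn, it counts with probability $\Delta_j$; otherwise it is put back and the draw is repeated. We write $P_j=X_j+\Delta_j$ for the total weight in basket $j$.

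It is convenient to view (\ref{eq:auction}) as a special case of
\begin{equation}\label{eq:general}
u_i(x;\Delta)=\sum_{j=1}^m x_{i,j}\,p_{i,j}(X_j+\Delta_j)-C_i(x_i),
\end{equation}
with the same convention when $x_{i,j}=0$. Here $p_{i,j}$ is the return per ticket and $C_i:S_i\to\R$ is a cost. For given tickets, $p_{i,j}(t)=v_{i,j}/t$ and $C_i=0$.

\begin{definition}
A return $p:(0,\infty)\to\R$ is \emph{admissible} if it is nonincreasing and the revenue $t\,p(t)$ is concave.
\end{definition}

Section \ref{sec:identical} proves the main theorem and its tightness, together with the hardness result. Section \ref{sec:weighted} treats weighted tickets. Section \ref{sec:costly} treats costly tickets and general returns.

\section{Given Tickets}

\subsection{Identical Tickets}\label{sec:identical}

For a return $p$, a real number $a$, and $Q>0$, let
\[
\varphi(a,Q)=(a+1)\,p(Q+1)-a\,p(Q)=p(Q+1)-a\,\bigl(p(Q)-p(Q+1)\bigr).
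\]
This is the gain from one more ticket for a player who holds $a$ tickets in a basket of total weight $Q$. If $p$ is nonincreasing, then $\varphi$ is nonincreasing in $a$. The following lemma is proved in the appendix; part (i) goes back to \cite{MSS82}.

\begin{lemma}\label{lem:returns}
Let $p$ be admissible and let $0<A\le B$.
\begin{enumerate}[(i)]
\item For $y>0$, the function $t\mapsto t\,p(t+y)$ is concave on $[0,\infty)$. Hence $\varphi(t,t+y)$ is nonincreasing in $t\ge0$.
\item $p(A+1)-p(B+1)\ge \frac{AB}{(A+1)(B+1)}\bigl(p(A)-p(B)\bigr)$.
\item If $a\ge0$, $A\ge 2a$, and $B\ge 2a+1$, then $\varphi(a,B)\le\varphi(a,A)$.
\end{enumerate}
\end{lemma}

The next lemma is the core of the proof. It concerns one basket, so we drop the index $j$. Player $i$ is charged a price $\lambda_i$ per ticket, $Q$ is a reference total, and $h_i$ is the real holding at which he would be indifferent about adding a ticket. The lemma says that \emph{every} rounding of the thresholds $h_i$ that meets one additional constraint can be stabilized. This freedom is what will let us meet the budgets.

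\begin{lemma}\label{lem:basket}
Let $p_1,\ldots,p_n$ be admissible, with associated functions $\varphi_i$. Let $D,Q>0$, and let $\lambda_i,h_i$ be real numbers such that $\varphi_i(h_i,Q)\le\lambda_i$, with equality whenever $h_i\ge0$. Let $\ell$ be a player with the largest $h_i$. Suppose that $x_1,\ldots,x_n$ are nonnegative integers with sum $X$ such that
\begin{equation}\label{eq:window}
h_i\le x_i\le h_i+1\quad(i\in N),\qquad
Q-h_\ell-1\le D+\sum_{i\ne \ell}x_i\le Q-h_\ell .
\end{equation}
Then there is a $\Delta\in[D,D+1]$ such that, for every $i$, the choice $k=x_i$ maximizes $k\,p_i(k+X-x_i+\Delta)-\lambda_i k$ over $k\in\Z_{\ge0}$.
\end{lemma}

\begin{proof}
We choose the total $P=X+\Delta$ in the interval
\[
J=[Q,\,Q+1]\cap[X+D,\,X+D+1].
\]
By (\ref{eq:window}), $J$ contains $P_0=Q-h_\ell+x_\ell$. By Lemma \ref{lem:returns}(i), it suffices that no player wants to add or remove one ticket:
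\[
(A_i)\quad \varphi_i(x_i,P)\le\lambda_i,
\qquad\qquad
(R_i)\quad \varphi_i(x_i-1,P-1)\ge\lambda_i\ \text{ if } x_i\ge1 .
\]
Since $x_i\ge h_i$, we have $\varphi_i(x_i,Q)\le\lambda_i$. If $x_i\ge1$, then $h_i\ge x_i-1\ge0$, and so $\varphi_i(x_i-1,Q)\ge\varphi_i(h_i,Q)=\lambda_i$. This gives three facts, valid for every $P\in J$.
\begin{enumerate}[(a)]
\item If $x_i=0$, both conditions hold, because $\varphi_i(0,P)=p_i(P+1)\le\varphi_i(0,Q)$.
\item $(A_i)$ holds if $P=Q$. By Lemma \ref{lem:returns}(iii), it also holds if $Q\ge2x_i$ and $P\ge 2x_i+1$.
\item If $x_i\ge1$ and $Q\ge 2x_i-1$, then $(R_i)$ holds. This is Lemma \ref{lem:returns}(iii) with $a=x_i-1$, $A=P-1\ge D>0$, and $B=Q$.
\end{enumerate}
By (a), we only need to consider players with $x_i\ge1$.

\emph{Case 1: there is no player $k\neq\ell$ with $x_k=x_\ell=X/2\ge1$.} Take $P=P_0$. Player $\ell$ faces the weight $y=P-x_\ell=Q-h_\ell>0$. If $x_\ell\ge1$, then $\lambda_\ell=\varphi_\ell(h_\ell,h_\ell+y)$ and $0\le x_\ell-1\le h_\ell\le x_\ell$. Lemma \ref{lem:returns}(i) gives $(A_\ell)$ and $(R_\ell)$.

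Now let $i\ne\ell$ with $x_i\ge1$. If $x_i\le x_\ell$, the assumption of this case gives $X\ge2x_i+1$. Then $P\ge 2x_i+1$ and $Q\ge P-1\ge2x_i$, so (b) and (c) apply. If $x_i>x_\ell$, then all the inequalities in
\[
x_i\le h_i+1\le h_\ell+1\le x_\ell+1
\]
are equalities. Hence $Q=P\ge X\ge 2x_i-1$, and again (b) and (c) apply.

\emph{Case 2: $x_k=x_\ell=a\ge 1$ for some $k\ne\ell$, and $X=2a$.} Take the right endpoint $P=\min\{Q+1,\,2a+D+1\}$ of $J$, and let $i\in\{k,\ell\}$. Since $Q\ge P_0-1\ge 2a-1$, fact (c) gives $(R_i)$. If $Q\ge2a$, then $P\ge 2a+1$ and (b) gives $(A_i)$. If $Q<2a$, then $P=Q+1$, and (\ref{eq:window}) gives
\[
h_i\le h_\ell\le Q-a\le \frac Q2\le (a+1)\frac{Q}{Q+2}.
\]
By Lemma \ref{lem:returns}(ii) with $A=Q$ and $B=Q+1$,
\begin{align*}
\varphi_i(a,Q+1)&=p_i(Q+1)-(a+1)\bigl(p_i(Q+1)-p_i(Q+2)\bigr)\\
&\le p_i(Q+1)-h_i\bigl(p_i(Q)-p_i(Q+1)\bigr)=\lambda_i ,
\end{align*}
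which is $(A_i)$.
\end{proof}

We can now prove the main theorem. It allows the auctioneer to prescribe a minimum weight $D_j$ for each basket.

\begin{theorem}\label{thm:main}
Every Chinese auction with identical tickets has a stabilizing vector in $[0,1]^m$. More generally, for every $D\in\R_{\ge0}^m$ it has a stabilizing vector with $D_j\le\Delta_j\le D_j+1$ for all $j$.
\end{theorem}

\begin{proof}
We use the notation (\ref{eq:general}). Except in Step 3, we only use that the returns are admissible and that each $S_i$ is a finite nonempty subset of $\Z_{\ge0}^m$.

\medskip\noindent\emph{Step 1: Perturbation.} We may assume that every $D_j$ is positive and every $p_{i,j}$ is strictly decreasing. Indeed, suppose that the result holds in this case, and apply it to $D_j+\varepsilon$ and the admissible returns $p_{i,j}(t)+\varepsilon/t$. Along some sequence $\varepsilon\to0$, the equilibrium is constant and the stabilizing vectors converge. Admissible returns are continuous, and in (\ref{eq:general}) they are evaluated only at arguments of at least $1$. Thus the equilibrium inequalities pass to the limit.

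\medskip\noindent\emph{Step 2: A fractional solution.} For $\lambda_i\in\R^m$ and $t\in\R$, let
\[
\mathcal B_i(\lambda_i)=\argmax_{s\in S_i}\ \bigl(\lambda_i\cdot s-C_i(s)\bigr),
\qquad
I(t)=\conv\bigl(\Z\cap[t,t+1]\bigr)=\bigl[\lceil t\rceil,\lfloor t\rfloor+1\bigr].
\]
The correspondences $\conv\mathcal B_i$ and $I$ have closed graphs and nonempty convex values. Moreover, $t<t'$ implies $\max I(t)\le\min I(t')$.

Let $K$ be an integer upper bound on all coordinates of all strategies, and let $Q_j$ range over $[D_j,\,D_j+(n+1)(K+1)]$. The equation $\varphi_{i,j}(h,Q_j)=\lambda_{i,j}$ has the unique solution
\[
h=\frac{p_{i,j}(Q_j+1)-\lambda_{i,j}}{p_{i,j}(Q_j)-p_{i,j}(Q_j+1)} .
\]
Let $h_{i,j}$ be the point of $[-\frac12,K+\frac12]$ nearest to this solution, and let $\bar h_j=\max_i h_{i,j}$. These are continuous functions of $(\lambda,Q)$. Let $\lambda_{i,j}$ range over $[-L,L]$, where $L$ is so large that, for all $Q_j$ in its range, $\lambda_{i,j}=L$ forces $h_{i,j}=-\frac12$ and $\lambda_{i,j}=-L$ forces $h_{i,j}=K+\frac12$. For $z\in[0,K+1]^{N\times M}$, put
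\[
\rho_j(z)=\sum_i z_{i,j}-\max_i z_{i,j}\ \in\ [0,(n-1)(K+1)].
\]

Consider tuples $(\lambda,Q,z,r,s)$, where $s_i\in\conv S_i$ and $r$ lies in a box in $\R^m$ large enough to contain all the values $r'$ below. Map such a tuple to the set of all $(\lambda',Q',z',r',s')$ with
\begin{gather*}
z'_{i,j}\in I(h_{i,j}),\qquad r'_j\in I(Q_j-\bar h_j-D_j-1),\qquad s'_i\in\conv\mathcal B_i(\lambda_i),\\
\lambda'_{i,j}=\Pi(\lambda_{i,j}+z_{i,j}-s_{i,j}),\qquad Q'_j=\Pi(Q_j+\rho_j(z)-r_j),
\end{gather*}
where $\Pi$ projects onto the range of the variable in question. By Kakutani's theorem there is a fixed point. We claim that it satisfies $z=s$ and $\rho_j(z)=r_j$ for all $j$.
\begin{itemize}
\item If $z_{i,j}>s_{i,j}$, then $\lambda_{i,j}=L$, and so $z_{i,j}=0$.
\item If $z_{i,j}<s_{i,j}$, then $\lambda_{i,j}=-L$, and so $z_{i,j}=K+1$.
\item If $\rho_j(z)<r_j$, then $Q_j=D_j$. As $-\bar h_j-1\le-\frac12$, we get $r_j\le0$.
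\item If $\rho_j(z)>r_j$, then $Q_j$ is at its upper end, and so $r_j\ge n(K+1)-\frac12$.
\end{itemize}
Each conclusion contradicts its premise, which proves the claim.

In particular $h_{i,j}\le z_{i,j}\le K$, so the upper truncation of $h_{i,j}$ is inactive. Therefore $\varphi_{i,j}(h_{i,j},Q_j)\le\lambda_{i,j}$, with equality whenever $h_{i,j}\ge0$. Among the players with $h_{i,j}=\bar h_j$, let $\ell(j)$ be one with the largest $z_{i,j}$. By the monotonicity of $I$, he has the largest $z_{i,j}$ of all players. Hence $z$ solves the following system in the unknown $x$:
\begin{gather}
x_{i,j}\in I(h_{i,j}),\qquad \sum_{k\ne\ell(j)}x_{k,j}\in I(Q_j-\bar h_j-D_j-1)\qquad(i\in N,\ j\in M),\label{eq:baskets}\\
x_i\in\conv\mathcal B_i(\lambda_i)\qquad(i\in N).\label{eq:players}
\end{gather}

\medskip\noindent\emph{Step 3: Rounding.} We show that (\ref{eq:baskets}) has a solution with $x_i\in\mathcal B_i(\lambda_i)$ for all $i$. With given identical tickets, (\ref{eq:players}) says that $x_i\ge0$, that $\sum_jx_{i,j}=w_i$, and that $x_{i,j}=0$ unless $\lambda_{i,j}$ is a largest coordinate of $\lambda_i$. So the system describes a network flow. Player $i$ is a node with supply $w_i$. The arc carrying $x_{i,j}$ leads from $i$ to a node $j$ if $i\ne\ell(j)$, and directly to the sink if $i=\ell(j)$. An arc from $j$ to the sink carries the sum in (\ref{eq:baskets}). All supplies and all lower and upper capacities are integers, and $z$ is feasible. Hence there is an integer solution $x$, and it satisfies $x_i\in\mathcal B_i(\lambda_i)$.

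\medskip\noindent\emph{Step 4: The auctioneer's tickets.} By (\ref{eq:baskets}), every basket satisfies (\ref{eq:window}). Let $\Delta_j\in[D_j,D_j+1]$ be given by Lemma \ref{lem:basket}, and put $y_{i,j}=X_j-x_{i,j}+\Delta_j$. For $s\in S_i$,
\[
u_i(s,x_{-i};\Delta)=\sum_{j=1}^m\Bigl[s_j\,p_{i,j}(s_j+y_{i,j})-\lambda_{i,j}s_j\Bigr]+\Bigl[\lambda_i\cdot s-C_i(s)\Bigr].
\]
The choice $s=x_i$ maximizes every bracket, so $x$ is a pure Nash equilibrium.
\end{proof}

The theorem also has a consequence for the auction without intervention.

\begin{corollary}
Every Chinese auction with identical tickets and $\Delta=0$ has a pure profile at which no player can more than double his utility by deviating.
\end{corollary}
\begin{proof}
Take $\Delta\in[0,1]^m$ and $x$ from Theorem \ref{thm:main}. Adding $\Delta_j$ at most doubles the weight of a nonempty basket. Thus $u_i(s,x_{-i};0)\le 2u_i(s,x_{-i};\Delta)\le 2u_i(x;\Delta)\le 2u_i(x;0)$.
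\end{proof}

For the lower bounds we use the fact that a dominant player puts an odd ticket where the opposition is stronger.

\begin{lemma}\label{lem:odd}
Suppose that there are two items, and that a player values both at $1$ and has $2k+1$ tickets of weight $\tau$, where $k\ge1$. Let $y_1,y_2$ be the weights of all other tickets in the two baskets, and assume $y_1y_2<k(k+1)\tau^2$. If he has a best response with more tickets in basket $1$ than in basket $2$, then $y_1\ge y_2$.
\end{lemma}
\begin{proof}
His utility $g(t)$ is concave in the weight $t$ that he puts in basket $1$. Let $a=(k+1)\tau$ and $b=k\tau$. Some $t\ge a$ has $g(t)\ge g(b)$, so by concavity
\[
0\le g(a)-g(b)=\frac{\tau\,(y_1-y_2)(ab-y_1y_2)}{(a+y_1)(b+y_1)(a+y_2)(b+y_2)}.\qedhere
\]
\end{proof}

The next proposition shows that a full ticket can be necessary, that nearly a full ticket can be necessary on average, and that fractional weights cannot be avoided. Part (i) uses the counterexample of \cite{BFLM12}.

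\begin{proposition}\label{prop:tight}
The following hold for identical tickets.
\begin{enumerate}[(i)]
\item The auction with two items, all valuations $1$, and budgets $3$ and $1$ has no stabilizing vector in $[0,1)^2$.
\item For all $m\ge2$ and $\varepsilon>0$, there is a two-player auction with $m$ items in which every stabilizing vector has $\sum_j\Delta_j\ge m-1-\varepsilon$.
\item For every integer $T\ge1$, there is a two-item auction with no stabilizing vector in $\{0,1,\ldots,T\}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider an equilibrium, and let $y_j=P_j-x_{1,j}$. If $x_{1,j}\ge2$, then player $1$ does not gain by moving a ticket from basket $j$ to a basket $k\neq j$, so
\begin{equation}\label{eq:move}
\frac{v_{1,j}\,y_j}{P_j(P_j-1)}\ge\frac{v_{1,k}\,y_k}{P_k(P_k+1)}\qquad\text{whenever }P_k>0.
\end{equation}

(i) Let $\Delta\in[0,1)^2$. By symmetry, assume that player $1$, who has three tickets, puts at least two in basket $1$. Since $y_1y_2<2$, Lemma \ref{lem:odd} gives $y_1\ge y_2$. Therefore player $2$ is in basket $1$, where he gets at most $1/3$. In basket $2$ he would get more than $1/3$.

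(ii) Let all valuations be $1$, and let the budgets be $w$ and $1$. Suppose that for every $w$ there is an equilibrium with $\sum_j\Delta_j<m-1-\varepsilon$, and let $w\to\infty$. Let $k$ be the basket of player $2$. Then $y_k\ge1$, and $y_j\le m$ and $P_j\ge P_k-1$ for all $j$. Some basket contains at least $w/m$ tickets of player $1$. Either it is basket $k$ or (\ref{eq:move}) applies to it, so $P_k\to\infty$. Hence $x_{1,j}\to\infty$ for every $j$. For $j\ne k$, inequality (\ref{eq:move}) now gives
\[
\Delta_j=y_j\ge\frac{(P_k-1)(P_k-2)}{P_k(P_k+1)}\longrightarrow1,
\]
a contradiction.

(iii) Player $1$ has $w$ tickets and valuations $(1,\sqrt2)$. There are $3T$ other players, each with one ticket and valuations $(1,1)$. Suppose that for every $w$ there is an equilibrium with $\Delta\in\{0,\ldots,T\}^2$. Then $y_1,y_2$ are nonnegative integers with $3T\le y_1+y_2\le5T$. If $P_j>P_k+1$, then all the small players are in basket $k$, so $y_j\le T$ and $y_k\ge3T$. For large $w$ this contradicts (\ref{eq:move}). Thus $|P_1-P_2|\le1$, and (\ref{eq:move}) applies in both directions. As $w\to\infty$, it gives $y_1-\sqrt2\,y_2\to0$. This is impossible, since $(y_1,y_2)$ ranges over finitely many nonzero integer pairs.
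\end{proof}

When every player has one unit ticket, an equilibrium exists without the auctioneer \cite{Milchtaich96,BFLM12}. A single additional ticket makes the existence problem intractable.

\begin{theorem}\label{thm:np}
It is NP-complete to decide whether a Chinese auction with identical tickets, rational valuations, and $\Delta=0$ has a pure Nash equilibrium. This holds even if one player has two tickets and all the others have one.
\end{theorem}
\begin{proof}
Each utility is separable and concave in the player's own strategy. An equilibrium can therefore be verified by checking moves of single tickets, and the problem is in NP.

Given a bipartite graph with sides $U,V$ and an integer $k\ge0$, it is NP-complete to decide whether some maximal matching leaves at least $k$ vertices of $U$ unmatched. This is the minimum maximal matching problem \cite{YG80}. Let $R=|U|+2$. The items are the vertices of $V$ and four more, $o,a,b,e$. The players are listed below, and unlisted valuations are zero.
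\begin{itemize}
\item Each vertex of $U$ has one ticket, and values its neighbors at $1$ and $o$ at $R$.
\item $R$ further players have one ticket each and value $o$ at $1$.
\item The \emph{guard} has one ticket, and values $a$ at $3$ and $o$ at $R+k+1$.
\item The \emph{evader} has one ticket, and values $a$ at $1$ and $e$ at $2/5$.
\item The \emph{chaser} has two tickets, and values $a$ at $1$ and $b$ at $1/10$.
\end{itemize}
In an equilibrium, every player with one ticket chooses an item that he values. So the chaser faces $y\in\{0,1,2\}$ tickets at $a$ and none at $b$. He gets $\frac{2}{2+y}$ from $(a,a)$ and $\frac1{1+y}+\frac1{10}$ from $(a,b)$, and every other strategy is strictly worse than $(a,b)$. His unique best response is $(a,b)$ if $y=0$, and $(a,a)$ otherwise.

A vertex player who chooses $o$ shares it among at least $R+1$ and at most $2R-1$ tickets, and gets a utility strictly between $1/2$ and $1$. Hence the vertex players all play best responses exactly when their choices in $V$ form a maximal matching and the unmatched ones choose $o$.

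Suppose that the guard is at $o$. If the evader is at $a$, the chaser plays $(a,a)$ and the evader gets $1/3<2/5$. If the evader is at $e$, the chaser plays $(a,b)$ and the evader would get $1/2>2/5$ at $a$. So in an equilibrium the guard is at $a$. The chaser and the evader then play best responses exactly when they choose $(a,a)$ and $e$, and the guard gets $1$. If $q$ vertices of $U$ are unmatched, he would get $\frac{R+k+1}{R+q+1}$ at $o$, so he stays exactly when $q\ge k$. Thus an equilibrium exists if and only if the required matching does.
\end{proof}

\subsection{Weighted Tickets}\label{sec:weighted}

One might expect Theorem \ref{thm:main} to hold for weighted tickets, with the heaviest ticket as the unit. This fails even when the weights are almost equal.

\begin{proposition}\label{prop:weighted}
Let $\tau>1$ and $k\ge1$. Consider two items that everyone values at $1$, one player with $2k+1$ tickets of weight $\tau$, and $k$ players with one ticket of weight $1$ each. Every stabilizing vector has $\Delta_1+\Delta_2\ge k$.
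\end{proposition}
\begin{proof}
Consider an equilibrium with $\Delta_1+\Delta_2<k$. By symmetry, assume that the large player has more tickets in basket $1$. The weights that he faces satisfy $y_1+y_2<2k$, so $y_1y_2<k^2$, and Lemma \ref{lem:odd} gives $y_1\ge y_2$. Then $P_1\ge P_2+\tau>P_2+1$, so no small player is in basket $1$. Hence $\Delta_1=y_1\ge y_2\ge k$, a contradiction.
\end{proof}

Let $W=\max_iw_i$. For $\tau\le2$, some basket in this example needs weight at least $W/12$. The next theorem matches this up to a constant, for any number of players and items. Its proof combines the modified utilities used for proportional allocation by Johari and Tsitsiklis \cite{JT04} with the rounding method of Beck and Fiala \cite{BF81}.

\begin{theorem}\label{thm:weighted}
Every Chinese auction with weighted tickets has a stabilizing vector in $[W,5W]^m$.
\end{theorem}
\begin{proof}
For a profile $z=(z_{i,s})$ of probability distributions on the sets $S_i$, and for a positive vector $P$, define
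\[
\bar X_j(z)=\sum_i\sum_{s\in S_i}z_{i,s}\,s_j,
\qquad
\psi_i(s;P)=\sum_{j=1}^m v_{i,j}\Bigl(\frac{s_j}{P_j}-\frac{s_j^2}{2P_j^2}\Bigr).
\]
By Kakutani's theorem, there is a $z$ such that, with $P_j=3W+\bar X_j(z)$, each $z_i$ is supported on maximizers of $\psi_i(\cdot\,;P)$. Fix this $P$.

We now round $z$. Call a variable \emph{floating} if it lies in $(0,1)$. Call basket $j$ \emph{large} if the sum of $s_j$ over the floating variables $z_{i,s}$ exceeds $2W$. Suppose that $F>0$ variables are floating. At most $F/2$ players have a floating variable. Fewer than $F/2$ baskets are large, because $\sum_js_j\le W$ for every strategy. So there is a nonzero direction, supported on the floating variables, that preserves $\sum_s z_{i,s}$ for every player and $\bar X_j$ for every large basket. Move in this direction until a floating variable reaches $0$ or $1$, and repeat.

The process ends with a pure profile $x$ in which each $x_i$ maximizes $\psi_i(\cdot\,;P)$. The load of a basket is unchanged while the basket is large, and changes by at most $2W$ afterwards. Hence $\Delta_j=P_j-X_j$ lies in $[W,5W]$.

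Consider a deviation $s$ of player $i$ and a basket $j$. Put $d=s_j-x_{i,j}$ and $y=P_j-x_{i,j}$. Since $y\ge W\ge s_j$, we have $y/(y+s_j)\ge1/2$. Therefore
\begin{align*}
\frac{s_j}{y+s_j}-\frac{x_{i,j}}{P_j}
&=\frac{dy}{P_j^2}-\frac{d^2}{P_j^2}\cdot\frac{y}{y+s_j}
\le\frac{dy}{P_j^2}-\frac{d^2}{2P_j^2}\\
&=\Bigl(\frac{s_j}{P_j}-\frac{s_j^2}{2P_j^2}\Bigr)-\Bigl(\frac{x_{i,j}}{P_j}-\frac{x_{i,j}^2}{2P_j^2}\Bigr).
\end{align*}
Multiplying by $v_{i,j}$ and summing over $j$ shows that the deviation gains at most $\psi_i(s;P)-\psi_i(x_i;P)\le0$.
\end{proof}

The proof only uses that each $S_i$ is a finite set of nonnegative vectors with coordinate sum at most $W$. It therefore also covers tickets whose weight depends on the basket. In that setting a pure equilibrium may fail to exist even with one ticket per player \cite{SSZ26}.

\section{Costly Tickets}\label{sec:costly}

We return to identical tickets, and consider the utilities (\ref{eq:general}) with finite nonempty strategy sets $S_i\subseteq\Z_{\ge0}^m$.

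\subsection{Concave Revenue}

We use two facts about generalized polymatroids, or g-polymatroids; see Frank and Tardos \cite{FT88}. A family of sets is \emph{laminar} if any two of its members are disjoint or nested.
\begin{enumerate}[(F1)]
\item A nonempty polyhedron defined by integer lower and upper bounds on the coordinate sums over a laminar family is an integral g-polymatroid. So is a product of integral g-polymatroids.
\item If two integral g-polymatroids intersect, then they have a common integer point.
\end{enumerate}

\begin{definition}
The function $C_i:S_i\to\R$ is a \emph{substitutes cost} if, for every $\lambda\in\R^m$, the set $\mathcal B_i(\lambda)$ of maximizers of $\lambda\cdot s-C_i(s)$ is the set of integer points of an integral g-polymatroid.
\end{definition}

Every M$^\natural$-convex function with a finite domain in $\Z_{\ge0}^m$ has this property \cite{Murota03}. One example is
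\[
C_i(s)=c_i\Bigl(\sum_js_j\Bigr)+\sum_jc_{i,j}(s_j)
\quad\text{on}\quad
S_i=\Bigl\{s\in\Z_{\ge0}^m:\sum_js_j\le w_i\Bigr\},
\]
where $c_i$ and the $c_{i,j}$ are convex. Another is a separable convex function on the integer points of an integral polymatroid, or of its base polytope. The use of such integrality properties to round a convexified equilibrium follows Danilov, Koshevoy, and Murota \cite{DKM01}.

\begin{theorem}\label{thm:general}
Consider a game of the form (\ref{eq:general}) with admissible returns and substitutes costs. For every $D\in\R_{\ge0}^m$, it has a stabilizing vector with $D_j\le\Delta_j\le D_j+1$ for all $j$.
\end{theorem}
\begin{proof}
Steps 1, 2, and 4 in the proof of Theorem \ref{thm:main} were carried out in this generality. It remains to replace Step 3. The constraints (\ref{eq:baskets}) are integer bounds on a laminar family of subsets of $N\times M$, and they are satisfied by $z$. By (F1) they define an integral g-polymatroid. The product over $i$ of the integral g-polymatroids with integer points $\mathcal B_i(\lambda_i)$ is also an integral g-polymatroid, and it contains $z$ by (\ref{eq:players}). By (F2), there is a solution $x$ of (\ref{eq:baskets}) with $x_i\in\mathcal B_i(\lambda_i)$ for all $i$.
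\end{proof}

\begin{corollary}
Each of the following games has a pure Nash equilibrium once a suitable fixed amount in $[0,1]$ is added to each basket, market, or resource.
\begin{enumerate}[(i)]
\item Chinese auctions in which player $i$ buys up to $w_i$ identical tickets at a convex cost.
\item Multimarket Cournot oligopolies with integer quantities, finite capacities, convex costs of total output, and nonincreasing inverse demands with concave revenue.
\item Integer-splittable congestion games on integral polymatroids, with player-specific nondecreasing latencies $c_{i,j}:(0,\infty)\to\R$ for which $t\,c_{i,j}(t)$ is convex.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:general} with $D=0$. The returns are $v_{i,j}/t$ in (i), the inverse demands in (ii), and $-c_{i,j}$ in (iii).
\end{proof}

\subsection{Nonconcave Revenue}

Finally, we show that concavity of the revenue cannot be dropped. Given a function $p$ and a ticket size $\delta>0$, a \emph{$(p,\delta)$-game} is a game of the form (\ref{eq:general}) with substitutes costs in which all returns equal $t\mapsto p(\delta t)$. As before, $\Delta$ is measured in tickets, and there is no sign restriction on costs.

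\begin{theorem}\label{thm:characterization}
Let $p:(0,\infty)\to\R$ be twice continuously differentiable with $p'<0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The revenue $t\,p(t)$ is concave.
\item For every $\delta>0$, every $(p,\delta)$-game has a stabilizing vector in $[0,1]^m$.
\item There is a constant $T$ such that, for every $\delta>0$, every $(p,\delta)$-game with one basket and linear costs has a stabilizing weight in $[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:general} shows that (i) implies (ii), which clearly implies (iii). Suppose that (i) fails, so that $2p'(t_0)+t_0p''(t_0)>0$ for some $t_0$. Choose $\sigma\in(0,t_0/2)$ with $p'(t_0)+\sigma p''(t_0)>0$. For a large integer $K$, let $\delta=t_0/K$ and $k=\lfloor\sigma/\delta\rfloor$, and let $\varphi$ be associated with the return $p(\delta t)$. By the mean value theorem,
\[
\frac{\partial}{\partial P}\varphi(k,P)=\delta\bigl(p'(\delta P+\delta)+k\delta\,p''(\xi)\bigr)
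\quad\text{for some }\xi\in[\delta P,\delta P+\delta].
\]
As $K\to\infty$, the expression in parentheses tends to $p'(t_0)+\sigma p''(t_0)$, uniformly for $|P-K|\le3$. So for large $K$, the function $\varphi(k,\cdot)$ is strictly increasing on $[K-3,K+3]$.

For each $\theta\in\{K-\frac43,K-\frac23\}$, introduce a large player with strategy set $\{0,\ldots,k+1\}$ and cost $\varphi(k,\theta)$ per ticket. This player has a profitable deviation whenever the total $P$ lies in $(\theta,\theta+1)$. If he holds $x\le k$ tickets, he wants to add one, since $\varphi(x,P)\ge\varphi(k,P)>\varphi(k,\theta)$. If he holds $k+1$, he wants to remove one, since $\varphi(k,P-1)<\varphi(k,\theta)$. The two intervals cover $[K-1,K]$, so no equilibrium has its total there.

Add $K+1$ small players with strategy set $\{0,1\}$ and cost $p(\delta K)$ per ticket, and consider an equilibrium. If some small player buys a ticket, then $P\le K$. If some small player does not, then $P\ge K-1$. These cannot both happen, and they cannot all buy, since then $P\ge K+1$. So none of them buys, and
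\[
\Delta\ge K-1-2(k+1)\ge K\Bigl(1-\frac{2\sigma}{t_0}\Bigr)-3 .
\]
This is unbounded as $K\to\infty$, so (iii) fails.
\end{proof}

For the returns $p(t)=t^{-\alpha}$ with $\alpha>0$, one ticket per basket therefore suffices if $\alpha\le1$, and no bounded weight suffices if $\alpha>1$. The Chinese auction is the boundary case $\alpha=1$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:returns}]
Fix $t_0>0$. A supporting line of the concave function $t\,p(t)$ at $t_0$ gives numbers $\alpha,\beta$ such that $p(t)\le\alpha+\beta/t$ for all $t>0$, with equality at $t_0$. For $t<t_0$ we have $p(t)\ge p(t_0)$, so $\beta/t\ge\beta/t_0$ and $\beta\ge0$. Thus $p$ is a pointwise minimum of functions $\alpha+\beta/t$ with $\beta\ge0$.

(i) The function $f(t)=t\,p(t+y)$ is a pointwise minimum of the concave functions $\alpha t+\beta t/(t+y)$ on $[0,\infty)$, and so it is concave. Hence $\varphi(t,t+y)=f(t+1)-f(t)$ is nonincreasing.

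(ii) We may assume $A<B$. The function $g(s)=p(1/s)$ is a pointwise minimum of affine functions, and so it is concave. Its slope over $[\frac1{B+1},\frac1{A+1}]$ is therefore at least its slope over $[\frac1B,\frac1A]$. The ratio of the lengths of these intervals is $\frac{AB}{(A+1)(B+1)}$, which gives the inequality.

(iii) We have
\[
\frac{A}{A+1}\cdot\frac{B}{B+1}\ge\frac{2a}{2a+1}\cdot\frac{2a+1}{2a+2}=\frac a{a+1}.
\]
Since $p(A)\ge p(B)$, part (ii) gives
\[
\varphi(a,A)-\varphi(a,B)=(a+1)\bigl(p(A+1)-p(B+1)\bigr)-a\bigl(p(A)-p(B)\bigr)\ge0.\qedhere
\]
\end{proof}

\end{document}
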